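# Primal Attainment in Convex Infinite Optimization: a Category Criterion and a Converse Theorem

Claude

*Autonomous unpublished manuscript*

Goberna, López and Volle proved that a consistent convex infinite program with closed data attains its infimum, with no Lagrangian duality gap, if its recession cone is a linear subspace and one of its Lagrangians is weakly inf-locally compact. We replace the second assumption by a Baire category condition. Suppose that the space is a reflexive Banach space and that the constraints depend upper semicontinuously on an index in a K-analytic (for instance, compact or Polish) space. It is then enough that the dual value be finite for a set of linear perturbations of the objective which is non-meagre in the annihilator of the recession cone. Reflexivity, K-analyticity and non-meagreness cannot be omitted. We also prove a converse in arbitrary locally convex spaces. If the objective takes two distinct finite values on the feasible set, then the recession criterion is valid for all consistent enlargements of the constraint system if and only if the dual value function is quasicontinuous.

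*Keywords:* Convex infinite programming, minsup duality, Baire category, K-analytic space, recession cone

*2020 Mathematics Subject Classification:* 90C25, 90C48, 49N15, 54H05

## 1. Introduction

Let $X$ be a real locally convex Hausdorff space, and let $\Gamma(X)$ be the set of proper lower semicontinuous convex functions on $X$. Given a closed convex set $C\subset X$ and functions $f,f_t\in\Gamma(X)$, $t\in T$, we study the problem

$$\begin{array}{lll}(P)&\text{Minimize}& f(x)\\ &\text{subject to}& f_t(x)\le 0,\ t\in T,\quad x\in C.\end{array}$$

Its optimal set is denoted by $S(P)$. We always suppose that $(P)$ is *consistent*, that is,

$$E:=\{x\in C\cap\operatorname{dom}f:\ f_t(x)\le 0,\ t\in T\}\neq\emptyset .$$

Let $\mathbb R_+^{(T)}$ be the cone of finitely supported non-negative families $\lambda=(\lambda_t)_{t\in T}$, and let $i_C$ be the indicator function of $C$. The *Lagrangians* of $(P)$ are the functions $L_\lambda:=f+i_C+\sum_{\lambda_t>0}\lambda_tf_t$, and its dual problem is

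$$\begin{array}{lll}(D)&\text{Maximize}& \inf_X L_\lambda\\ &\text{subject to}&\lambda\in\mathbb R_+^{(T)}.\end{array}$$

Discarding $\lambda=0$ gives the surrogate dual $(\Delta)$ of [7]. One has $\sup(\Delta)\le\sup(D)\le\inf(P)$, and *minsup duality* means that $\min(P)=\sup(D)\in\mathbb R$.

The main result of Goberna, López and Volle [7, Theorems 4.7 and 4.8, Lemma 4.12] derives minsup duality from the recession condition

$$R:=[f_\infty\le0]\cap C_\infty\cap\bigcap_{t\in T}[(f_t)_\infty\le 0]\ \text{ is a linear subspace} \tag{1}$$

and the compactness condition

$$L_\lambda\ \text{ is weakly inf-locally compact for some }\lambda\in\mathbb R_+^{(T)}. \tag{2}$$

Condition (2) requires that finitely many constraints, together with $f$ and $C$, already produce local compactness. It fails for every linear program with $C=X$ infinite dimensional.

The subject was pursued in [8] and [5]. The most general result of this type known to us concerns the function

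$$h:=\inf_{\lambda\in\mathbb R_+^{(T)}}L_\lambda^*,\qquad B:=\operatorname{dom}h\subset X^*. \tag{3}$$

If $(P_{x^*})$ and $(D_{x^*})$ denote the problems with objective $f-x^*$, then $\sup(D_{x^*})=-h(x^*)$. Thus $B$ is the set of linear perturbations with finite dual value. Dinh, Goberna, López and Volle [5, Theorem 3.1] replace (2) by the quasicontinuity of $h$, but their corollaries again obtain this property from (2). The recent papers [9] and [3] follow another route: under Slater-type conditions, they close the gap by changing the dual or the relaxed problem.

We keep (1) and ask how far (2) can be weakened. There are two main answers.

The first is that quasicontinuity need not be assumed, because the size of $B$ is enough. Let $X$ be a reflexive Banach space, let $T$ be K-analytic, and let the functions $t\mapsto f_t(x)$ be upper semicontinuous. We show that

$$(1)\ \text{ and }\ B\text{ non-meagre in }R^\perp\quad\Longrightarrow\quad\min(P)=\sup(D)\in\mathbb R .$$

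In this setting the two conditions on the left also characterize minsup duality under small perturbations (Corollary 4.6). The underlying Theorem 4.4 covers duals of Fréchet spaces as well, and Banach spaces on which some Lagrangian has boundedly weakly compact sublevel sets. On Banach spaces it contains the theorem of [7] for arbitrary $T$. It also applies to problems with no weakly inf-locally compact Lagrangian, and to problems for which $h$ is not quasicontinuous.

The second answer is a converse, valid for all $X$ and $T$. Condition (2) survives the addition of constraints, so it makes (1) a criterion for minsup duality in every consistent enlargement of $(P)$. When $f$ is not constant on $E$, Theorem 5.3 determines exactly which problems have this property. The quasicontinuity shown to be sufficient in [5] turns out to be necessary.

Baire's theorem is a classical source of qualification conditions for lower semicontinuous functions on complete spaces (see [2] and [19, Section 2.7]). Here $h$ need not be lower semicontinuous, and there may be a duality gap even when $B=X^*$ (Example 4.8). We borrow instead the automatic continuity method used for convex functions by Mehdi [14] and for closed graph theorems by Schwartz and Martineau (see [13]). The closest precedent we know for Theorem 5.3 is the converse of Dieudonné's closedness theorem obtained in reflexive Banach spaces by Adly, Ernst and Théra [1]; see also [12].

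Section 2 collects the tools. Section 3 isolates a property of $h$ which can replace (2) in any locally convex space. Section 4 deduces this property from the category condition and treats linear infinite programs. Section 5 contains the converse.

## 2. Notation and preliminary results

For a subset $A$ of $X$ or $X^*$, we write $\operatorname{aff}A$ for its affine hull, $\operatorname{cone}A$ for the convex cone generated by $A\cup\{0\}$, $A^-$ for its negative polar cone, and $A^\perp$ for its annihilator. The *intrinsic core* $\operatorname{icr}A$ of a convex set $A$ is its algebraic interior relative to $\operatorname{aff}A$. Equivalently, $w\in A$ lies in $\operatorname{icr}A$ if for each $y\in A$ there is $\varepsilon>0$ with $w+\varepsilon(w-y)\in A$.

The conjugate, the recession function and the sublevel sets of a function $g$ are denoted by $g^*$, $g_\infty$ and $[g\le\alpha]$. We call $g$ *weakly inf-locally compact* if all its sublevel sets are weakly locally compact. In a Banach space, $\mathbb U$ is the closed unit ball.

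A *linear form* on $X^*$ is not assumed to be continuous, and $X$ is identified with the space of $w^*$-continuous linear forms. We say that a linear form $\xi$ is *dominated* if $\xi-h$ is bounded above. The letter $x_0$ always denotes a point of $E$.

The first lemma gathers facts from [7] and [5].

**Lemma 2.1.** *The map $(\lambda,x^*)\mapsto L_\lambda^*(x^*)$ is convex, and the following statements hold:*

*(i) $h$ is proper and convex, and $h^*=f+i_E$.*

*(ii) $R=B^-$.*

*(iii) Minsup duality holds if and only if $\partial h(0)\ne\emptyset$, and then $S(P)=\partial h(0)$.*

**Proof.** For $0<\theta<1$ we have $L_{(1-\theta)\lambda+\theta\mu}=(1-\theta)L_\lambda+\theta L_\mu$. This gives the joint convexity, and hence the convexity of $h$. Since $L_\lambda\in\Gamma(X)$, we get $h^*=\sup_\lambda L_\lambda=f+i_E$. Moreover $x_0-f(x_0)\le h\le L_0^*$, so $h$ is proper.

As the data are closed and convex, $d\in R$ if and only if $h^*(x_0+sd)\le h^*(x_0)$ for all $s\ge0$. The formula

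$$h^*(x_0+sd)=\sup_{y\in B}\{\langle y,x_0\rangle+s\langle y,d\rangle-h(y)\}$$

shows that this happens exactly when $d\in B^-$.

Finally, $\bar x\in\partial h(0)$ means that $h^*(\bar x)=-h(0)\in\mathbb R$, that is, $\bar x\in E$ and $f(\bar x)=\sup(D)$. □

By (i), $\sup(x-h)=f(x)$ for $x\in E$. Consequently, for any linear form $\eta$,

$$\eta\text{ bounded above on }B\quad\Longrightarrow\quad \eta+x_0\text{ dominated}. \tag{4}$$

The next two lemmas are standard consequences of the Hahn–Banach theorem.

**Lemma 2.2.** *Let $w\in\operatorname{icr}B$.*

*(i) If $0\notin\operatorname{icr}B$, there is a linear form $\eta$ such that $\eta\le0$ on $B$ and $\eta(w)<0$.*

*(ii) There is a linear form $\xi$ such that $\xi(y)\le h(w+y)-h(w)$ for all $y\in X^*$.*

**Proof.** (i) If $0\notin\operatorname{aff}B$, take $\eta=-1$ on $\operatorname{aff}B$. Otherwise the gauge $p$ of $B-w$ is finite on the subspace $\operatorname{aff}B$, and $p(-w)\ge1$. Take a linear $\eta\le p$ on that subspace with $\eta(-w)=p(-w)$, and extend it linearly to $X^*$.

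(ii) The directional derivative $h'(w;\cdot)$ is finite and sublinear on $\operatorname{aff}B-w$. Extend one of its linear minorants to $X^*$. □

**Lemma 2.3.** *Let $\tau$ be a locally convex Hausdorff topology on $X^*$, and let $V$ be a $\tau$-closed affine subspace. A linear form which is bounded above on a non-empty relatively open subset of $V$ coincides on $V$ with a $\tau$-continuous linear form.*

**Proof.** The form is continuous on $V-V$, which is closed and has codimension at most one in $\operatorname{span}V$. It is therefore continuous on $\operatorname{span}V$, and this restriction has a continuous extension. □

Following Joly and Laurent [10], a convex function on $X^*$ is *quasicontinuous* if, for the Mackey topology $\tau(X^*,X)$:

a) the affine hull of its domain is closed and has finite codimension;

b) its domain has non-empty relative interior, and its restriction to that affine hull is continuous on this relative interior.

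**Lemma 2.4** ([10], [16]; see [7, Lemmas 4.1 and 4.2]). *A function $g\in\Gamma(X)$ is weakly inf-locally compact if and only if $g^*$ is quasicontinuous. Every convex minorant of a quasicontinuous convex function is quasicontinuous.*

A Hausdorff space $\Omega$ is *K-analytic* if $\Omega=\bigcup_{\sigma\in\mathbb N^{\mathbb N}}K(\sigma)$ for some upper semicontinuous compact-valued map $K$ on $\mathbb N^{\mathbb N}$. This class contains all $\sigma$-compact Hausdorff spaces and all Borel subsets of Polish spaces, and it is stable under finite products and finite topological sums [17].

A set has the *Baire property* if it differs from an open set by a meagre set. Such sets form a $\sigma$-algebra which is stable under the Suslin operation [11, Section 29]. We shall need the following projection theorem (cf. [18]), whose proof we include.

**Lemma 2.5.** *Let $\Omega$ be K-analytic, let $W$ be a topological space, and let $G\subset\Omega\times W$ be closed. Then the projection of $G$ onto $W$ has the Baire property.*

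**Proof.** For a finite sequence $s$ of integers, let $K[s]$ be the union of the sets $K(\sigma)$ with $\sigma$ extending $s$. Let $F_s$ be the closure of the projection of $G\cap(K[s]\times W)$. It suffices to show that the projection of $G$ equals $\bigcup_\sigma\bigcap_nF_{\sigma|n}$. It is clearly contained in this set.

Let $u$ lie outside the projection, and fix $\sigma$. The compact set $K(\sigma)\times\{u\}$ misses $G$. So there are open sets $O\supset K(\sigma)$ and $O'\ni u$ such that $O\times O'$ misses $G$. By upper semicontinuity, $K[\sigma|n]\subset O$ for some $n$, and then $u\notin F_{\sigma|n}$. □

## 3. Minsup duality under regularity

In this section $X$ and $T$ are arbitrary. We follow the subdifferential approach of [7] and retain only what it needs from quasicontinuity.

**Definition 3.1.** The problem $(P)$ is *regular* if:

(r1) $\operatorname{aff}B$ is $w^*$-closed and $\operatorname{icr}B\ne\emptyset$;

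(r2) every dominated linear form coincides on $B$ with an element of $X$.

**Proposition 3.2.** *If $h$ is quasicontinuous, and in particular if (2) holds, then $(P)$ is regular.*

**Proof.** Since $h\le L_\lambda^*$, condition (2) implies that $h$ is quasicontinuous by Lemma 2.4. Quasicontinuity gives (r1), because Mackey-closed convex sets are $w^*$-closed. It also makes $h$, and so every dominated form, bounded above on a non-empty relatively Mackey-open subset of $\operatorname{aff}B$. Lemma 2.3 then gives (r2). □

**Theorem 3.3.** *Assume that $(P)$ is regular and that (1) holds. Then $0\in\operatorname{icr}B$, $\operatorname{aff}B=R^\perp$, and*

$$\min(P)=\sup(D)\in\mathbb R .$$

*If $T\neq\emptyset$, this value also equals $\sup(\Delta)$. Moreover, $S(P)$ is the inverse image of a non-empty weakly compact convex subset of $X/R$.*

**Proof.** Let $w\in\operatorname{icr}B$, and suppose that $0\notin\operatorname{icr}B$. Take $\eta$ as in Lemma 2.2(i). By (4) and (r2), $\eta$ coincides on $B$ with some $d\in X$. Then $d\in B^-=R$, while $-d\notin R$ because $\langle w,d\rangle<0$. This contradicts (1).

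Hence $0\in\operatorname{icr}B$. So $Y:=\operatorname{aff}B$ is a $w^*$-closed linear subspace with $Y^\perp=B^-=R$, and therefore $Y=R^\perp=(X/R)^*$.

Let $\Sigma$ be the convex set of linear forms on $Y$ majorized by $h-h(0)$. It is non-empty by Lemma 2.2(ii). It is closed in $\mathbb R^Y$, and it is pointwise bounded because $B$ is absorbing in $Y$. Thus $\Sigma$ is compact for pointwise convergence. By (r2), each of its elements is induced by a point of $X$. So $\Sigma$ is a weakly compact subset of $X/R$, and its inverse image in $X$ is $\partial h(0)$. Lemma 2.1(iii) gives minsup duality and the description of $S(P)$.

Suppose now that $T\ne\emptyset$. Pick $\mu\ne0$ in $\mathbb R_+^{(T)}$ and $y\in\operatorname{dom}L_\mu^*$. As $0\in\operatorname{icr}B$, there are $\varepsilon>0$ and $\lambda$ such that $-\varepsilon y\in\operatorname{dom}L_\lambda^*$. By joint convexity, $\nu:=(\lambda+\varepsilon\mu)/(1+\varepsilon)\neq0$ satisfies $\inf_XL_\nu>-\infty$. For $0<\theta<1$,

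$$\sup(\Delta)\ge\inf_XL_{\theta\nu}\ge\theta\inf_XL_\nu+(1-\theta)\inf_XL_0 .$$

Letting $\theta\downarrow0$ yields $\sup(\Delta)\ge\inf_XL_0$, and so $\sup(\Delta)=\sup(D)$. □

**Remark 3.4.** If $h$ is quasicontinuous in Theorem 3.3, then $R$ is finite dimensional and has a topological complement. In that case $S(P)$ is the sum of $R$ and a weakly compact convex set. We thus recover [7, Theorems 4.7 and 4.8], and [5, Theorem 3.1] for the dual $(D)$.

## 4. Minsup duality under a category condition

For $S\subset T$, let $h_S$ and $B_S$ be defined as in (3), using only the multipliers supported in $S$. Then $h\le h_S$ and $B_S\subset B$.

**Definition 4.1.** A set $S\subset T$ is a *K-analytic subsystem* if it carries a K-analytic topology for which $t\mapsto f_t(x)$ is upper semicontinuous on $S$, for every $x\in C\cap\operatorname{dom}f$.

Every finite or countable subsystem is K-analytic, with the discrete topology. So are the compact upper semicontinuous systems of semi-infinite programming. The next lemma is the key step: it turns finiteness of the dual values into a locally uniform bound.

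**Lemma 4.2.** *Let $S$ be a K-analytic subsystem, $W$ a Fréchet space, and $A:W\to(X^*,w^*)$ a continuous affine map. If $A^{-1}(B_S)$ is non-meagre in $W$, then $h_S\circ A$ is bounded above on a non-empty open subset of $W$.*

**Proof.** For $n\in\mathbb N$, put

$$U_n:=\{u\in W:\ L_\lambda^*(Au)\le n\ \text{ for some }\lambda\text{ supported in }S\}.$$

These sets are convex by Lemma 2.1, and their union is $A^{-1}(B_S)$.

For $k\ge0$, the space $\Omega_k:=(S\times\,]0,+\infty[)^k$ is K-analytic, $\Omega_0$ being a single point. Let $G_{k,n}$ be the set of all $((t_i,\mu_i)_{i\le k},u)\in\Omega_k\times W$ such that

$$\langle Au,x\rangle-f(x)-\sum_{i=1}^k\mu_if_{t_i}(x)\le n\qquad\forall x\in C\cap\operatorname{dom}f .$$

For fixed $x$, the map $(t,\mu)\mapsto\mu f_t(x)$ is upper semicontinuous from $S\times\,]0,+\infty[$ to $\mathbb R\cup\{+\infty\}$. So the left-hand side is lower semicontinuous on $\Omega_k\times W$, and $G_{k,n}$ is closed. Since $U_n$ is the union over $k$ of the projections of the sets $G_{k,n}$, Lemma 2.5 shows that $U_n$ has the Baire property.

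Some $U_n$ is non-meagre, and hence comeagre in a non-empty open set $O$. Let $u\in O$. Both $U_n$ and $2u-U_n$ are comeagre in the non-empty open set $O\cap(2u-O)$, so they meet by Baire's theorem. Thus $u$ is the midpoint of two points of $U_n$, and $u\in U_n$. It follows that $h_S\circ A\le n$ on $O$. □

The following lemma will deal with non-reflexive spaces.

**Lemma 4.3.** *Let $X$ be a Banach space, let $\xi\in X^{**}$ satisfy $\xi-h\le c\in\mathbb R$, and let $r>\max\{\|\xi\|,\|x_0\|\}$. For every $\lambda\in\mathbb R_+^{(T)}$ and every $\alpha>c$, the point $\xi$ belongs to the $\sigma(X^{**},X^*)$-closure of $[L_\lambda\le\alpha]\cap r\mathbb U$.*

**Proof.** Put $g:=L_\lambda+i_{r\mathbb U}\in\Gamma(X)$. The function $i_{r\mathbb U}$ is continuous at $x_0\in\operatorname{dom}L_\lambda$, so [19, Theorem 2.8.7] gives

$$g^*(y)=\inf_{z\in X^*}\{L_\lambda^*(z)+r\|y-z\|\}\ge\xi(y)-c\qquad\forall y\in X^* .$$

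Hence $g^{**}(\xi)\le c<\alpha$. By the Fenchel–Moreau theorem for the pair $(X^{**},X^*)$, the function $g^{**}$ is the $\sigma(X^{**},X^*)$-lower semicontinuous hull of $g$, extended by $+\infty$ outside $X$. So every neighbourhood of $\xi$ meets $[g\le\alpha]$. □

We can now state the category criterion.

**Theorem 4.4.** *Let $\tau$ be a Fréchet space topology on $X^*$ finer than $w^*$, and let $V$ be the $w^*$-closed affine hull of $B$. Assume that:*

*(H1) $B_S$ is non-meagre in $(V,\tau)$ for some K-analytic subsystem $S$;*

*(H2) every $\tau$-continuous dominated linear form coincides on $B$ with an element of $X$.*

*Then $B$ has non-empty interior in $(V,\tau)$ and $(P)$ is regular. In particular, if (1) holds, then $\min(P)=\sup(D)\in\mathbb R$, together with the other conclusions of Theorem 3.3.*

*Condition (H2) is automatically satisfied in each of the following cases:*

*(a) $X$ is a reflexive Banach space and $\tau$ is the norm topology.*

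*(b) $X$ is the weak$^*$ dual of a Fréchet space $(X^*,\tau)$.*

*(c) $X$ is a Banach space, $\tau$ is the norm topology, and for some $\lambda$ all the sets $[L_\lambda\le\alpha]\cap r\mathbb U$ are weakly compact.*

*Conversely, if $T$ itself is a K-analytic subsystem and $(P)$ is regular, then (H1) and (H2) hold.*

**Proof.** The subspace $W:=V-V$ is $\tau$-closed, and so it is a Fréchet space. Apply Lemma 4.2 to a translation $A$ of $W$ onto $V$. Since $h\le h_S$, we find that $h$ is bounded above on a non-empty relatively open set $O\subset V$. Then $O\subset B$, whence $\operatorname{aff}B=V$ and $O\subset\operatorname{icr}B$. This proves (r1).

A dominated form $\xi$ is bounded above on $O$. By Lemma 2.3, it coincides on $V$ with a $\tau$-continuous form. The latter is dominated too, because $h=+\infty$ outside $V$. Now (H2) gives (r2).

In cases (a) and (b), every $\tau$-continuous form belongs to $X$. In case (c), Lemma 4.3 places each dominated $\xi\in X^{**}$ in the $\sigma(X^{**},X^*)$-closure of a weakly compact subset of $X$, so $\xi\in X$.

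Finally, let $(P)$ be regular and $w\in\operatorname{icr}B$. Then $W=\bigcup_nn(B-w)$, so $B$ is non-meagre in $V$. Condition (H2) is a special case of (r2). □

**Remark 4.5.** Whatever $T$ is, condition (2) implies (H1) and (H2). Indeed, (H2) follows from Proposition 3.2. For (H1), consider the finite sets $J\subset T$ containing the support of the multiplier in (2). Each $h_J$ is quasicontinuous, and $B$ is the directed union of the sets $B_J$. If $J$ minimizes the codimension of $\operatorname{aff}B_J$, then $\operatorname{aff}B_J=V$. As $\operatorname{icr}B_J\ne\emptyset$, condition (H1) holds with $S=J$.

In reflexive spaces we obtain a characterization in which no compactness assumption appears.

**Corollary 4.6.** *Let $X$ be a reflexive Banach space, let $T$ be a K-analytic subsystem, and put $R_0:=R\cap(-R)$. The following statements are equivalent:*

*(i) Condition (1) holds and $B$ is non-meagre in $R_0^\perp$.*

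*(ii) $\sup(D_{x^*})>-\infty$ for all $x^*$ in a neighbourhood of $0$ in $R_0^\perp$.*

*(iii) $\min(P_{x^*})=\sup(D_{x^*})\in\mathbb R$ for all $x^*$ in a neighbourhood of $0$ in $R_0^\perp$.*

**Proof.** Lemma 2.1(ii) gives $B\subset R_0^\perp$. Under (i) we have $V=R_0^\perp$, since proper closed affine subspaces are nowhere dense. By Theorems 4.4 and 3.3, $B$ has non-empty interior in $V$ and $0\in\operatorname{icr}B$. Hence $0$ is an interior point of $B$ in $V$, which is (ii).

Assume (ii), and let $x^*$ be an interior point of $B$ in $R_0^\perp$. For the problem $(P_{x^*})$, the set in (3) is $B-x^*$. This is a neighbourhood of $0$ in $R_0^\perp$, so the recession cone of $(P_{x^*})$ is $R_0$. Theorem 4.4 now gives (iii), and the choice $x^*=0$ gives (i). Finally, (iii) clearly implies (ii). □

We turn to the linear infinite program

$$\begin{array}{lll}(P_1)&\text{Minimize}&\langle c^*,x\rangle\\ &\text{subject to}&\langle x_t^*,x\rangle\le r_t,\ t\in T,\quad x\in C,\end{array}$$

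where $C$ is a closed convex cone. Unlike [7, Corollary 4.15], the next result does not require $C$ to be weakly locally compact. For $X=C=\mathbb R^n$, its assumption on $M$ is automatic and its conclusion is the classical relative interior theorem of linear semi-infinite programming [6, Theorem 8.1].

**Corollary 4.7.** *Let $X$ be a reflexive Banach space and let $(P_1)$ be consistent. Assume that $\{(x_t^*,r_t):t\in T\}$ is a K-analytic subset of $(X^*,w^*)\times\mathbb R$, and that $M:=\operatorname{cone}\{x_t^*:t\in T\}+C^-$ is non-meagre in its closed linear span. If $[c^*\le0]\cap C\cap\bigcap_{t\in T}[x_t^*\le0]$ is a linear subspace, then*

$$\min(P_1)=\sup\Big\{-\sum_{t\in T}\lambda_tr_t:\ \lambda\in\mathbb R_+^{(T)},\ -c^*-\sum_{t\in T}\lambda_tx_t^*\in C^-\Big\}\in\mathbb R .$$

**Proof.** Index the constraints by the pairs $(x_t^*,r_t)$ themselves. This does not change $h$, and it makes the system K-analytic. Here $B=c^*+M$, and the displayed supremum is $\sup(D)$. Apply Theorem 4.4(a). □

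**Example 4.8.** Let $X=C=\ell^2$, let $T$ be the unit sphere of $X^*$, and let $b:T\to[0,+\infty[$. Consider the problem

$$\text{Minimize }\ \langle c^*,x\rangle\quad\text{subject to}\quad\langle t,x\rangle\le b(t),\ t\in T .$$

It is consistent, $B=X^*$ and $R=\{0\}$. All its Lagrangians are affine, so (2) fails. No countable subsystem satisfies (H1).

(a) *The improvement is strict.* If $b$ is any Borel function, its graph is K-analytic, and Corollary 4.7 gives minsup duality for every $c^*$. The same argument applies when $T$ is the unit sphere of a closed subspace $Y$ of infinite codimension and $c^*\in Y$. Then $B=Y$, so $h$ is not even quasicontinuous.

(b) *K-analyticity cannot be omitted.* Let $b=|\xi|$, where $\xi$ is a discontinuous linear form on $X^*$. As $\ker\xi$ is dense, the feasible set is $\{0\}$. If $c^*+\sum_t\lambda_tt=0$, then $\sum_t\lambda_tb(t)\ge|\xi(c^*)|$. Hence

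$$\sup(D)\le-|\xi(c^*)|<0=\min(P)\qquad\text{whenever }\xi(c^*)\ne0 .$$

When indexed by the graph of $b$, these constraints depend continuously on a point of a separable metric space.

(c) *Non-meagreness cannot be omitted.* Take $b=0$ and keep only the countably many indices $\pm e_n$. We still have $R=\{0\}$ and $\min(P)=0$. However, $\sup(D)=-\infty$ whenever $c^*$ has infinite support.

(d) *Corollaries 4.6 and 4.7 fail in every non-reflexive Banach space.* Let $T$ be the $w^*$-compact unit ball of $X^*$, and let $b=1$. Again $B=X^*$ and $R=\{0\}$. The feasible set is $\mathbb U$, and by James' theorem some $c^*$ does not attain its infimum on it.

In an arbitrary Banach space, the category condition still reduces the duality question to a bounded set. Since $R=B^-$, condition (1) says that the $w^*$-closure of $\operatorname{cone}B$ is a linear subspace. We now use the norm closure instead. The assumption in (ii) below can be expressed through De Blasi's measure of weak non-compactness [4].

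**Theorem 4.9.** *Let $X$ be a Banach space. Assume that the norm closure of $\operatorname{cone}B$ is a linear subspace and that, for some K-analytic subsystem $S$, the set $B_S$ is non-meagre in the norm-closed affine hull $V$ of $B$.*

*(i) The value $\sup(D)$ is finite, and $\sup(D)=\sup_\lambda\inf_{r\mathbb U}L_\lambda$ for all large $r$.*

*(ii) Suppose also that for all $r,\delta>0$ there are $\lambda\in\mathbb R_+^{(T)}$, $\alpha>\sup(D)$ and a weakly compact set $Q\subset X$ with $[L_\lambda\le\alpha]\cap r\mathbb U\subset Q+\delta\mathbb U$. Then $\min(P)=\sup(D)$.*

**Proof.** By Lemma 4.2, $h$ is bounded above on a non-empty relatively open set $O\subset V$. Let $w\in O\subset\operatorname{icr}B$. Suppose that $0\notin\operatorname{icr}B$. Lemmas 2.2(i) and 2.3 then give $\eta\in X^{**}$ with $\eta\le0$ on $B$ and $\eta(w)<0$. This is impossible, since $-w$ lies in the norm closure of $\operatorname{cone}B$.

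So $0\in\operatorname{icr}B$. Lemmas 2.2(ii) and 2.3 provide $\xi\in X^{**}$ such that

$$\xi-h\le-h(0)=\sup(D)\in\mathbb R .$$

Let $r>\max\{\|\xi\|,\|x_0\|\}$. By Lemma 4.3, the set $[L_\lambda\le\alpha]\cap r\mathbb U$ is non-empty for every $\lambda$ and every $\alpha>\sup(D)$. Thus $\sup_\lambda\inf_{r\mathbb U}L_\lambda\le\sup(D)$, and the reverse inequality is trivial. This proves (i).

In the situation of (ii), the same lemma shows that $\xi$ is at distance at most $\delta$ from $Q\subset X$. As $\delta$ is arbitrary and $X$ is closed in $X^{**}$, we get $\xi\in X$. Hence $\xi\in\partial h(0)$, and Lemma 2.1(iii) applies. □

**Remark 4.10.** The assumptions of Theorem 4.9(ii) do not imply regularity, even when $R=\{0\}$. They hold for the unconstrained minimization of the norm of a non-reflexive space, where (r2) fails.

## 5. A necessary and sufficient condition for the recession criterion

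We return to arbitrary $X$ and $T$. An *enlargement* of $(P)$ is a problem obtained by adding any family of constraints $g_s(x)\le0$, with $g_s\in\Gamma(X)$, while $f$ and $C$ stay the same. We need two algebraic lemmas. The first uses a lexicographic construction.

**Lemma 5.1.** *Let $M$ be a convex cone containing $0$ in a real vector space $H$. Suppose that $M+Z\ne H$ for every finite dimensional subspace $Z$. Then there is a convex cone $N\subset H\setminus\{0\}$ such that $N+M\subset N$ and no non-zero linear form on $H$ is non-positive on $N$.*

**Proof.** Let $\kappa$ be the least cardinal for which some family $(v_\alpha)_{\alpha<\kappa}$ satisfies $M+\operatorname{span}\{v_\alpha:\alpha<\kappa\}=H$. By assumption $\kappa$ is infinite. The convex cones

$$M_\alpha:=M+\operatorname{span}\{v_\beta:\beta<\alpha\},\qquad\alpha<\kappa,$$

increase with $\alpha$ and cover $H$. By minimality of $\kappa$, none of them equals $H$. At a limit ordinal, $M_\alpha$ is the union of the preceding cones. Therefore $I:=\{\alpha<\kappa:M_{\alpha+1}\neq M_\alpha\}$ is cofinal in $\kappa$.

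For $\alpha\in I$, at least one of $\pm v_\alpha$ lies outside $M_\alpha$. After a change of sign we may suppose that $-v_\alpha\notin M_\alpha$. Put

$$N_\alpha:=M_\alpha+\,]0,+\infty[\,v_\alpha,\qquad N:=\bigcup_{\alpha\in I}N_\alpha .$$

Each $N_\alpha$ is a convex cone with $0\notin N_\alpha$ and $N_\alpha+M_\alpha\subset N_\alpha$. For $\alpha<\beta$ in $I$ we have $N_\alpha\subset M_\beta$, so $N_\alpha+N_\beta\subset N_\beta$. Hence $N$ is a convex cone, $0\notin N$, and $N+M\subset N$.

Let a linear form be non-positive on $N$. Letting the coefficient of $v_\alpha$ tend to $0$, we see that it is non-positive on $M_\alpha$ for each $\alpha\in I$. These cones cover $H$, so the form is zero. □

**Lemma 5.2.** *Let $A$ be a convex subset of a real vector space $H$. Let $Z$ be a finite dimensional subspace which meets $A$ and satisfies $\operatorname{cone}A+Z=H$. Then $A+Z$ is absorbing, $\operatorname{aff}A$ has finite codimension, and $\operatorname{icr}A\ne\emptyset$.*

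**Proof.** The convex set $A+Z$ contains $0$ and generates the cone $H$, so it is absorbing. The second assertion follows from $\operatorname{span}A+Z=H$.

Let $w$ be a relative interior point of the finite dimensional convex set $A\cap Z$, and let $y\in A$. There are $\varepsilon>0$ and $a\in A$ such that $-\varepsilon y\in a+Z$. Then $w_1:=(a+\varepsilon y)/(1+\varepsilon)$ belongs to $A\cap Z$. So $w=\theta w_1+(1-\theta)w_2$ for some $w_2\in A\cap Z$ and $0<\theta<1$. It follows that $w=\gamma y+(1-\gamma)y'$ with $y'\in A$ and $0<\gamma<1$. Thus $w\in\operatorname{icr}A$. □

**Theorem 5.3.** *Assume that $f$ is not constant on $E$. The following statements are equivalent:*

*(i) Minsup duality holds for every consistent enlargement of $(P)$ whose recession cone is a linear subspace.*

*(ii) There is no duality gap in any enlargement of $(P)$ by continuous affine constraints whose feasible set is a single point of $E$.*

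*(iii) Every dominated linear form belongs to $X$, and*

$$\operatorname{cone}B+Z=X^*\ \text{ for some finite dimensional subspace }Z. \tag{5}$$

*(iv) The function $h$ is quasicontinuous.*

**Proof.** *(i) ⇒ (ii).* Such an enlargement is consistent and has recession cone $\{0\}$.

*(ii) ⇒ (iii).* Choose $x_0,x_1\in E$ with $f(x_1)<f(x_0)$. Suppose first that some dominated form $\xi$ is not in $X$. For small $\theta>0$, the form $\zeta:=(1-\theta)x_1+\theta\xi$ is not in $X$ and satisfies

$$c:=\sup(\zeta-h)\le(1-\theta)f(x_1)+\theta\sup(\xi-h)<f(x_0).$$

Add to $(P)$ the constraints

$$\langle y,x\rangle\le\max\{\langle y,x_0\rangle,\zeta(y)\},\qquad y\in X^* .$$

They are satisfied by $x_0$, and they force $x-x_0$ to vanish on the $w^*$-dense hyperplane $\ker(\zeta-x_0)$. So the new feasible set is $\{x_0\}$. Each Lagrangian of the new problem has the form $L_\lambda+y-\beta$, with $y\in X^*$ and $\beta\ge\zeta(y)$. Its infimum is

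$$-L_\lambda^*(-y)-\beta\le-h(-y)+\zeta(-y)\le c .$$

The new dual value is therefore at most $c<f(x_0)$, contrary to (ii).

Suppose next that (5) fails. Apply Lemma 5.1 to $M=\operatorname{cone}B$ in $H=X^*$, and add to $(P)$ the constraints

$$\langle y,x-x_0\rangle\le0,\qquad y\in N .$$

By the last property of $N$, the new feasible set is again $\{x_0\}$. The new Lagrangians are the functions $L_\lambda+y-\langle y,x_0\rangle$ with $y\in N\cup\{0\}$. If $y\in N$, then $-y\notin B$, because $0\notin N+M$; so the infimum of this Lagrangian is $-\infty$. If $y=0$, the infimum is at most $L_\lambda(x_1)\le f(x_1)$. The new dual value is thus at most $f(x_1)<f(x_0)$, again contrary to (ii).

*(iii) ⇒ (iv).* We may enlarge $Z$ so that it meets $B$. By Lemma 5.2, there is $w\in\operatorname{icr}B$, and $Y:=\operatorname{aff}B-w$ has finite codimension. A linear form vanishing on $Y$ is constant on $B$, so it belongs to $X$ by (4) and (iii). Hence $Y$ is $w^*$-closed.

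Let $\xi$ be given by Lemma 2.2(ii). It is dominated, so $\xi\in X$. The convex function

$$\varphi(y):=h(w+y)-h(w)-\xi(y),\qquad y\in Y,$$

is non-negative and vanishes at $0$, and $[\varphi\le1]$ is absorbing in $Y$. The gauge $p$ of this set is finite and sublinear on $Y$, and convexity gives $p\le1+\varphi$.

Let $\pi$ be a linear projection of $X^*$ onto $Y$, and let $\Sigma$ be the set of linear forms $\eta\le p\circ\pi$. This set is convex and compact for pointwise convergence. By the Hahn–Banach theorem, its support function is $p\circ\pi$. For $\eta\in\Sigma$, the inequality $\eta\le1+\varphi$ on $Y$ shows that $\eta+\xi$ is dominated, so $\eta\in X$.

Thus $\Sigma$ is a weakly compact convex subset of $X$, and $p\circ\pi$ is Mackey-continuous. Since $\varphi\le1$ wherever $p<1$, the function $h$ is bounded above on a Mackey-neighbourhood of $w$ in $\operatorname{aff}B$. By convexity, its restriction to $\operatorname{aff}B$ is continuous on the relative interior of $B$.

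*(iv) ⇒ (i).* The function (3) of a consistent enlargement is a convex minorant of $h$, so it is quasicontinuous by Lemma 2.4. Apply Proposition 3.2 and Theorem 3.3, or [5, Theorem 3.1]. □

**Remark 5.4.** The assumption on $f$ was used only in (ii) ⇒ (iii), where it is needed. If $f=0$, $T=\emptyset$ and $C=X$ is infinite dimensional, then (i) holds and (5) fails.

Observe also that a regular problem whose recession cone is a finite dimensional subspace satisfies (iii), because $0\in\operatorname{icr}B$ and $\operatorname{aff}B=R^\perp$. For such recession cones, Theorem 4.4 therefore establishes the quasicontinuity that is assumed in [5].

Our first corollary shows that the hypothesis of [7, Theorem 4.8] is optimal among those involving only $f$ and $C$.

**Corollary 5.5.** *Suppose that $f$ is not constant on $C\cap\operatorname{dom}f$. Then minsup duality holds for every family $(f_t)_{t\in T}\subset\Gamma(X)$ satisfying $E\ne\emptyset$ and (1) if and only if $f+i_C$ is weakly inf-locally compact.*

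**Proof.** Apply Theorem 5.3 to the problem with $T=\emptyset$, for which $h=(f+i_C)^*$, and use Lemma 2.4. □

For K-analytic systems, the first condition in Theorem 5.3(iii) often follows from the purely algebraic condition (5). Recall that a locally convex space is *ultrabornological* if it is an inductive limit of Banach spaces. The Mackey dual of a reflexive Banach or Fréchet space has this property [15, Chapters 24 and 25].

**Corollary 5.6.** *Assume that $X^*$ is ultrabornological for the Mackey topology and that $T$ is a K-analytic subsystem. Then (5) implies statements (i)–(iv) of Theorem 5.3. In particular, (1) and (5) imply minsup duality. If $f$ is not constant on $E$, each of these four statements is equivalent to (5).*

**Proof.** By Theorem 5.3 and Remark 5.4, it suffices to show under (5) that a linear form $\xi$ with $\xi-h\le c\in\mathbb R$ belongs to $X$. We may suppose that $Z$ meets $B$. Let $z_1,\dots,z_m$ span $Z$, and add to $(P)$ the $2m$ constraints

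$$\pm\langle z_i,x\rangle\le\max\{|\xi(z_i)|,|\langle z_i,x_0\rangle|\}.$$

The new problem is consistent and its system is K-analytic. Its Lagrangians have the form $L_\lambda+z-\beta$, with $z\in Z$ and $\beta\ge\xi(z)$, and

$$(L_\lambda+z-\beta)^*(y)=L_\lambda^*(y-z)+\beta\ge\xi(y)-c .$$

So the function $\tilde h$ associated with it by (3) satisfies $\xi-\tilde h\le c$. Moreover $\operatorname{dom}\tilde h=B+Z$, which is absorbing by Lemma 5.2.

Let $A$ be a continuous linear map from a Banach space $W$ into $X^*$. The set $A^{-1}(B+Z)$ is absorbing, and hence non-meagre in $W$. By Lemma 4.2, $\tilde h\circ A$ is bounded above on a non-empty open set, so $\xi\circ A$ is continuous. Since $X^*$ is ultrabornological, $\xi$ is Mackey-continuous, that is, $\xi\in X$. □
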